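# Exact Linear-Size Conditions for Nonlinear Games of Ordered Preference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of ordered preference (GOOP), each player minimizes $K$ objectives in strict order of priority. Nesting the Karush–Kuhn–Tucker (KKT) conditions of the levels gives a "complete" system of size exponential in $K$. Lee, Li, Peters, Bakirtzis, and Fridovich-Keil introduced a "reduced" system of quadratic size. They proved that it has the same primal solutions for convex quadratic objectives and linear constraints under strict complementarity, and left the nonlinear and degenerate cases open. We give a system whose numbers of variables and conditions are *linear* in $K$. It is equivalent to the complete system for arbitrary smooth, nonconvex objectives and constraints under a Morse–Bott regularity condition. The earlier hypotheses imply this condition. The reduced system itself remains exact at regular points for convex analytic data, but not for all smooth convex data. For convex quadratic GOOPs with linear constraints, it describes the equilibria with no complementarity or rank assumption. Some regularity is indispensable: for certain cubic objectives, every polynomial system equivalent to the complete one is exponentially large. We also characterize fully regular equilibria by $K$ semidefiniteness tests per player.

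## 1. Introduction

A decision-maker with strictly ranked goals pursues a minor goal only among the decisions that are best for all more important ones. Games of ordered preference [2] couple several such decision-makers. The solution method of [2] replaces each level by its KKT conditions, starting from the innermost. The multipliers of one level become unknowns of the next, so the resulting *complete* system at least doubles in size at each level.

Lee, Li, Peters, Bakirtzis, and Fridovich-Keil [1] proposed a *reduced* system with quadratically many variables. Their main theorem shows that the two systems have the same primal solutions for convex quadratic objectives and linear constraints, assuming independent active constraints and strict complementarity at the innermost level. We know of no stronger equivalence result. They leave three questions open: equivalence for nonlinear data, equivalence without strict complementarity, and a second-order condition that can be checked.

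We make four contributions.

1. We construct a *projected* system of size linear in $K$. At every regular point of an arbitrary smooth GOOP, it is equivalent to the complete system (Theorem 3.2). The hypotheses of [1] imply regularity.
2. For convex GOOPs we give a linear-size system that uses only two derivatives, and we extend the theorem of [1] for the reduced system to convex analytic data. In the convex quadratic case, both systems describe the equilibria with no further assumption (Theorem 3.5). Two examples mark the limits of these statements.
3. Without regularity, no small equivalent system exists, even for unconstrained cubic objectives (Theorem 3.8).
4. We give a necessary and sufficient second-order test (Theorem 4.1).

Several ingredients come from earlier work. Nondegenerate critical manifolds are due to Bott [3]. Recursive null-space projection is standard in task-priority control [4], and our polynomial formula for a projector comes from the Cayley–Hamilton approach to generalized inverses [5]. In the deflation of singular roots, one may likewise add multipliers [6] or avoid them by using polynomial kernel vectors [7]. Our convex arguments use directions of constancy, as Ben-Tal and Zlobec do for lexicographic programs [8], together with Mangasarian's description of convex solution sets [9] and Rockafellar's faithful convexity [10]. The lower bound combines Weil's algebras of nilpotents [11] with component counting in the style of Ben-Or [12].

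## 2. Games of Ordered Preference

### 2.1. Local equilibria

Player $i$ chooses $z^i$, and its objectives and constraints may depend on the other players' choices $z^{\neg i}$. Every system in this paper has one block per player, and the blocks share no multipliers. Thus a profile $z$ is a primal solution exactly when each $z^i$ is a primal solution of its own block at $z^{\neg i}$. We therefore fix $i$ and $z^{\neg i}$, write $x=z^i\in\mathbb R^n$, and drop the player index.

The objectives $J_1,\dots,J_K$ and the constraint maps $h:\mathbb R^n\to\mathbb R^{m_{\mathcal E}}$ and $g:\mathbb R^n\to\mathbb R^{m_{\mathcal I}}$ are $C^\infty$. As in [1], level $K$ is innermost and has the highest priority. Set

$$
S_{K+1}=\{x: h(x)=0,\ g(x)\ge0\},\qquad S_k=\{\text{local minimizers of }J_k\text{ on }S_{k+1}\}.
$$

Points of $S_1$ are *local solutions*. A profile is a *local GOOP equilibrium* if every player's choice is a local solution.

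Unmarked derivatives $\nabla$ and $D$ are taken in $x$ with all multipliers fixed. The symbol $\odot$ denotes the entrywise product.

### 2.2. The complete and reduced KKT systems

Put $\xi_{K+1}=x$, $\bar F_{K+1}=h$, and $\bar G_{K+1}=g$. For $k=K,\dots,1$, let $\xi_k=(\xi_{k+1},y_k,\mu_k)$ and

$$
\begin{aligned}
\bar L_k&=J_k-y_k^\top\bar F_{k+1}-\mu_k^\top\bar G_{k+1},\\
\bar F_k&=\big(\nabla_{\xi_{k+1}}\bar L_k,\ \mu_k\odot\bar G_{k+1},\ \bar F_{k+1}\big),\qquad \bar G_k=(\bar G_{k+1},\mu_k).
\end{aligned}\tag{2.1}
$$

The *complete system* is $\bar F_1=0$, $\bar G_1\ge0$. It has $2^{K-1}(n+m_{\mathcal E}+Km_{\mathcal I})$ variables.

The *reduced system* uses the Lagrangians

$$
L_k=J_k-\lambda_k^\top h-\gamma_k^\top g-\sum_{j>k}\Big(\psi_{k,j}^\top\nabla L_j+\phi_{k,j}^\top(g\odot\gamma_j)\Big).\tag{2.2}
$$

It requires $\nabla L_k=0$ for all $k$, together with

$$
h(x)=0,\qquad g(x)\ge0,\qquad \gamma_k\ge0,\qquad \gamma_k\odot g(x)=0\quad(1\le k\le K).\tag{2.3}
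$$

It has $\big(1+\binom K2\big)n+Km_{\mathcal E}+\binom{K+1}2m_{\mathcal I}$ variables. A *primal solution* of a system is the $x$-part of a solution.

**Theorem 2.1** ([1, Theorems 3.4 and 3.5]). *Let the objectives be convex quadratics and the constraints affine. Suppose that, at every solution, the gradients of the equality and active inequality constraints are independent, and that every active inequality has a positive multiplier at level $K$. Then the complete and reduced systems have the same primal solutions.*

We improve this theorem below and do not use it in our proofs, which are collected in Appendix A.

## 3. Linear-Size Conditions for GOOP Equilibria

### 3.1. Regular points

Fix a feasible point $x^*$. All manifolds are considered near $x^*$, and $TY$ denotes the tangent space at $x^*$. Let $Y_{K+1}=h^{-1}(0)$, and let $U_{K+1}$ index the inequalities active at $x^*$. The initial condition is:

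> $(\mathrm R_{K+1})$ The set $Y_{K+1}$ is a manifold with $TY_{K+1}=\ker Dh(x^*)$, and the differentials $dg_r$, $r\in U_{K+1}$, are independent on $TY_{K+1}$.

Suppose $Y_{k+1}$ and $U_{k+1}$ have been defined. We call $x^*$ *stationary at level $k$* if some $\gamma_k\ge0$ satisfies

$$
\gamma_k\odot g(x^*)=0,\qquad \nabla J_k(x^*)-Dg(x^*)^\top\gamma_k\perp TY_{k+1}.\tag{3.1}
$$

By construction, active constraints outside $U_{k+1}$ vanish on $Y_{k+1}$. The entries of $\gamma_k$ indexed by $U_{k+1}$ are therefore unique. Define

$$
U_k=\{r\in U_{k+1}:\gamma_{k,r}=0\},\qquad W_k=\{x\in Y_{k+1}:g_r(x)=0\text{ for }r\in U_{k+1}\setminus U_k\}.
$$

Then $W_k$ is a manifold. Let $Y_k$ be the set of critical points of $J_k|_{W_k}$, which contains $x^*$. The condition at level $k$ is:

> $(\mathrm R_k)$ The set $Y_k$ is a manifold, $TY_k$ is the kernel of the Hessian of $J_k|_{W_k}$ at $x^*$, and the differentials $dg_r$, $r\in U_k$, are independent on $TY_k$.

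The recursion stops as soon as stationarity or one of the conditions $(\mathrm R_k)$ fails.

**Definition 3.1.** The point $x^*$ is *regular* if the recursion does not stop through a failure of $(\mathrm R_k)$ with $k\ge2$. It is *fully regular* if the same is true for all $k\ge1$.

A regular point need not be stationary. Regularity allows nonconvex objectives, curved solution manifolds of any dimension, and inequalities that first receive a positive multiplier at an outer level.

The hypotheses of Theorem 2.1 imply full regularity, even without convexity. They give $U_K=\emptyset$, and the critical set of a quadratic on an affine subspace is an affine subspace parallel to the kernel of its Hessian. For the same reason, every feasible point of a quadratic GOOP with only affine equality constraints is fully regular.

### 3.2. Equivalence in nonlinear GOOPs

Our system consists of (2.3) and the equations

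$$
\nabla J_k(x)-Dg(x)^\top\gamma_k=M_{k+1}(x)\,\psi_k,\qquad \psi_k\in\mathbb R^n,\quad 1\le k\le K,\tag{3.2}
$$

together with two scalar equations per level. The matrix $M_{k+1}$ is built so that its kernel is $TY_{k+1}$.

For an $n\times n$ matrix $B$, let $\sigma_j(B)$ be the $j$th elementary symmetric function of its eigenvalues, with $\sigma_0=1$. Put

$$
A_j(B)=\sum_{l=0}^j\sigma_{j-l}(B)(-B)^l .
$$

Both are polynomials in the entries of $B$. Introduce multipliers $\theta_k=(\theta_{k,0},\dots,\theta_{k,n})$. Starting from $M_{K+1}=Dh^\top Dh$, define matrix functions of $x$ by

$$
B_k=M_{k+1}+Dg^\top\operatorname{diag}(\gamma_k)\,Dg,\tag{3.3}
$$

$$
P_k=\sum_{j=0}^n\theta_{k,j}A_j(B_k),\qquad C_k=D(P_k\nabla J_k),\qquad M_k=B_k+C_k^\top C_k.\tag{3.4}
$$

The scalar equations are

$$
\sum_{j=0}^{n-1}\theta_{k,j}^2\,\sigma_{j+1}(B_k)=0,\qquad \sum_{j=0}^n\theta_{k,j}\,\sigma_j(B_k)=1\qquad(1\le k\le K).\tag{3.5}
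$$

They make $P_k$ the orthogonal projector onto $\ker B_k$, so no rank has to be known in advance. We call (2.3), (3.2), and (3.5) the *projected system*.

**Theorem 3.2** (Primal solution equivalence in nonlinear GOOPs). *Let $x^*$ be a regular point of a smooth GOOP. The following are equivalent:*

- *(a) $x^*$ is a primal solution of the complete system;*
- *(b) $x^*$ is a primal solution of the projected system;*
- *(c) $x^*$ is stationary at every level.*

*All three hold if $x^*$ is a local solution.*

In particular, if every player's feasible points are regular, the two systems have the same primal solutions for the whole game.

**Proposition 3.3** (Linear growth). *The projected system has $n+K(2n+m_{\mathcal I}+1)$ variables, $m_{\mathcal E}+K(n+m_{\mathcal I}+2)$ equations, and $(K+1)m_{\mathcal I}$ inequalities per player. It involves derivatives of the data of order at most $K$. If the data are polynomials of degree at most $d$, where $d\ge1$, its conditions have degree at most $(2n+1)^K(2d+1)$.*

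**Remark 3.4.** As in [1], size means the number of variables and conditions. We do not claim that (3.4) can be evaluated in polynomial time in general. Like (2.1) and (2.2), it involves derivatives of order $K$, and this order is unavoidable.

To see this, take $n=K\ge2$ and no constraints. Put $r_2=x_2-\alpha x_1$ and $r_k=x_k-r_{k-1}^2$ for $3\le k\le K$. Let $J_K=r_K^2$, and let $J_k=x_{k+1}$ for $k<K$. The origin is regular, with $Y_k=\{r_k=\dots=r_K=0\}$ for $k\geq2$. It is stationary at level 1 exactly when $\alpha=0$. However, $\partial J_K/\partial\alpha$ is a constant multiple of $x_1r_2\cdots r_K$. Hence all derivatives of the data of order below $K$ at the origin are independent of $\alpha$.

### 3.3. Convex GOOPs and the reduced system

Call a GOOP *convex* if every $J_k$ and every $-g_r$ is convex on $\mathbb R^n$ and $h$ is affine. Each $S_k$ is then convex and consists of global minimizers. In this case we may replace (3.4) by

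$$
M_k=B_k+\nabla^2\big(J_k-\gamma_k^\top g\big)\tag{3.6}
$$

and discard $\theta_k$. We call (2.3) and (3.2), with the recursion (3.3) and (3.6), the *Hessian system*. It has $n+K(n+m_{\mathcal I})$ variables. Given the first and second derivatives of the data, it can be evaluated in $O(Kn^2(m_{\mathcal I}+1)+n^2m_{\mathcal E})$ operations.

Adapting [10], call a convex function $f$ *faithful* if its constancy on a segment $[x,x+d]$ implies $\partial_df\equiv0$ on $\mathbb R^n$. There are two main examples.

- Every convex real-analytic function on $\mathbb R^n$ is faithful. It is constant on the whole line through the segment, and a finite convex function that is constant on a line is constant on all parallel lines [13, §8].
- A convex function whose Hessian has a kernel independent of $x$ is faithful. Constancy on the segment puts $d$ in that kernel, so $\partial_df$ is constant and hence zero.

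Call a convex GOOP *faithful* if $J_2,\dots,J_K$ and all $-g_r$ are faithful.

**Theorem 3.5** (Exactness in convex GOOPs). *Consider a convex GOOP.*

- *(a) Every primal solution of the Hessian system lies in $S_1$. If the GOOP is faithful, so does every primal solution of the reduced system.*
- *(b) At a regular point, membership in $S_1$ is equivalent to being a primal solution of the complete system, and to being one of the Hessian system. If the GOOP is faithful, it is also equivalent to being a primal solution of the reduced system.*
- *(c) Suppose $g$ is affine and $\ker\nabla^2J_k(x)$ is independent of $x$ for each $k\ge2$. Then the primal solution sets of the Hessian and reduced systems both equal $S_1$. No regularity, rank, or strict complementarity assumption is needed.*

Part (b) extends Theorem 2.1, for the same two systems, to convex analytic objectives and nonlinear convex analytic constraints. Part (c) covers all convex quadratics, as well as the exponential objectives in the experiments of [1].

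The next example answers the question in [1, Remark 3.6]. Equivalence can fail without strict complementarity, and the fault lies with the complete system. The mechanism is the familiar failure of strong stationarity under complementarity constraints [14].

**Example 3.6.** Let $K=2$, $J_2=x^2/2$, $J_1=-x$, and $g=x$. By Theorem 3.5(c), the solution $x=0$ satisfies the reduced system. In the complete system, level 2 forces $x=\mu=0$, and

$$
\bar L_1=-x-y'(x-\mu)-y''\mu x-\mu'x-\mu''\mu .
$$

Stationarity in $(x,\mu)$ gives $\mu'+\mu''=-1$, which contradicts $\mu',\mu''\ge0$. The complete system has no solution.

Faithfulness cannot be omitted either.

**Example 3.7.** Let $\rho$ be a smooth, convex, even function that is constant near $0$ and equals $|t|$ for $|t|\ge1/2$. On $\mathbb R^2$, with no constraints, take the smooth convex objectives

$$
J_3=\rho(\|x\|)-x_2,\qquad J_2=x_1,\qquad J_1=(x_2-1)^2 .
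$$

At $x^*=(0,t)$ with $t>1/2$, we have $\nabla J_3=0$ and $\nabla^2J_3=\operatorname{diag}(1/t,0)$. The point is regular, and $Y_3=Y_2$ is the $x_2$-axis. By Theorem 3.2, it solves the complete system only if $t=1$.

In the reduced system, choose $\psi_{2,3}=(t,0)$, so that $L_2=x_1-tx_1/\|x\|$ near $x^*$. Then

$$
\nabla L_2(x^*)=0,\qquad \nabla^2L_2(x^*)=\begin{pmatrix}0&1/t\\1/t&0\end{pmatrix}.
$$

This matrix is invertible, so $\nabla L_1=0$ is solvable for every $t>1/2$. The reduced system thus has a continuum of spurious solutions, all of which the projected and Hessian systems reject.

### 3.4. From regular to irregular GOOPs

One might hope that a better formulation would match the complete system everywhere. None does.

**Theorem 3.8** (Exponential size is unavoidable in general). *For every $m\ge1$, there is an unconstrained one-player GOOP with $K=3m+1$ levels, $O(K)$ decision variables, and polynomial objectives of degree at most three with the following property. Take any system of real polynomial equations and $s$ weak polynomial inequalities in $\nu$ unknowns, including the decision variables, with degrees at most $\Delta$, where $\Delta\ge2$. If it has the same primal solutions as the complete system, then*

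$$
(\nu+s)\log_2(2\Delta)\ \ge\ 2^{(K-1)/3}.
$$

For the projected system, the left-hand side is polynomial in $K$, $n$, $m_{\mathcal I}$, and $\log d$. Theorems 3.2 and 3.8 therefore separate regular from general GOOPs in the same measure of size. Degree three is the smallest possible, since unconstrained quadratic GOOPs are regular everywhere. The bound concerns the primal solutions of the complete system, which in irregular problems need not be the equilibria.

## 4. Second-order Necessary and Sufficient Conditions

The second-order condition in [1, §4] quantifies over a neighborhood of directions, and its authors note that it is hard to check. At fully regular points, the matrices in (3.4) give an exact test.

**Theorem 4.1.** *A fully regular point $x^*$ is a local solution if and only if it is a primal solution of the projected system and*

$$
P_k(x^*)\,C_k(x^*)\,P_k(x^*)\succeq0\qquad(1\le k\le K).
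$$

*These matrices are symmetric and do not depend on which solution multipliers are used.*

*Proof.* By Theorem 3.2, we may assume that $x^*$ is stationary at every level. By (A.2) in the appendix, the $k$th matrix is the Hessian of $J_k|_{W_k}$ at $x^*$, extended by zero on $(TW_k)^\perp$. Apply Lemma A.1(ii) successively for $k=K,\dots,1$. ∎

Applying the test to every player decides whether a fully regular profile is a local GOOP equilibrium. The solution need not be isolated at any level.

## 5. Conclusion

At regular points, the complete KKT system of a smooth GOOP is equivalent to a system with linearly many variables and conditions. For convex GOOPs two derivatives suffice, and the reduced system of [1] is exact well beyond quadratic data. Without regularity, equivalence can require exponential size. We leave open whether regular nonconvex GOOPs admit an exact system that can also be evaluated in polynomial time.

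## Appendix A. Supplementary results

### Adapted coordinates

Suppose $x^*$ is stationary at level $k$ and $(\mathrm R_k)$ holds. Choose a chart $(p,u,v)$ of $Y_{k+1}$, centered at $x^*$, such that

$$
p=(g_r)_{r\in U_{k+1}\setminus U_k},\qquad Y_k=\{p=0,\ u=0\},\qquad v=(v',v''),\qquad v'=(g_r)_{r\in U_k}.
$$

This is possible because $Y_k\subseteq W_k=\{p=0\}$ are submanifolds and the $dg_r$, $r\in U_k$, are independent on $TY_k$. In this chart,

$$
\partial_pJ_k(0)>0,\qquad \partial_uJ_k(0,u,v)=\Gamma(u,v)\,u,\qquad \partial_vJ_k(0,0,v)=0,\tag{A.1}
$$

where $\Gamma$ is smooth and $\Gamma(0,v)=\partial^2_{uu}J_k(0,0,v)$. The first relation is (3.1). The others hold because $Y_k$ is critical.

The Hessian of $J_k|_{W_k}$ at a point of $Y_k$ is $\operatorname{diag}(\Gamma(0,v),0)$. By $(\mathrm R_k)$, the matrix $\Gamma$ is invertible near the origin. Hence the kernel of this Hessian is $T_xY_k$ for all $x\in Y_k$ near $x^*$.

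**Lemma A.1.** *Suppose $(\mathrm R_{k+1})$ holds and $S_{k+1}=Y_{k+1}\cap\{g\ge0\}$ near $x^*$.*

- *(i) If $x^*\in S_k$, then $x^*$ is stationary at level $k$.*
- *(ii) Suppose $x^*$ is stationary at level $k$ and $(\mathrm R_k)$ holds. Then $x^*\in S_k$ if and only if the Hessian of $J_k|_{W_k}$ at $x^*$ is positive semidefinite. In that case, $S_k=Y_k\cap\{g\ge0\}$ near $x^*$.*

*Proof.* Part (i) is the KKT theorem on the manifold $Y_{k+1}$, with the independent constraints $g_r\geq0$, $r\in U_{k+1}$.

For (ii), note that $S_{k+1}=\{p\ge0,\ v'\ge0\}$ locally. Since $u$ is unconstrained, $x^*\in S_k$ implies $\Gamma(0,0)\succeq0$. Conversely, if $\Gamma(0,0)\succeq0$, then $\Gamma(0,0)\succ0$. Near the origin and for $p\ge0$, (A.1) gives

$$
J_k(p,u,v)\ge J_k(0,u,v)\ge J_k(0,0,v)=J_k(x^*).
$$

So every nearby point of $Y_k\cap\{g\ge0\}$ is a local minimizer. Any nearby local minimizer has $p=0$, because $\partial_pJ_k>0$, and then $u=0$, because $\Gamma u=0$. ∎

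**Lemma A.2.** *Let $B\succeq0$ have rank $\varrho$, and let $\Pi$ be the orthogonal projector onto $\ker B$. Then $A_\varrho(B)=\sigma_\varrho(B)\Pi$, and $A_j(B)=0$ for $j>\varrho$. The equations (3.5) for $B$ hold exactly when $\theta_j=0$ for $j<\varrho$ and $\theta_\varrho=1/\sigma_\varrho(B)$.*

*Proof.* On an eigenvector of $B$, the matrix $A_j(B)$ acts as the $j$th elementary symmetric function of the other $n-1$ eigenvalues. This gives the first assertions. The last follows because $\sigma_j(B)>0$ for $j\le\varrho$ and $\sigma_j(B)=0$ for $j>\varrho$. ∎

### Proof of Theorem 3.2

If $x^*\in S_1$, applying Lemma A.1 for $k=K,\dots,1$ gives (c). We now prove the two equivalences.

**Step 1: (b) is equivalent to (c).** We show by backward induction that, for any multipliers solving the levels above $k$ at $x^*$,

$$
\ker M_{k+1}(x)=T_xY_{k+1}\qquad\text{for all }x\in Y_{k+1}\text{ near }x^* .
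$$

For $k=K$, the kernel of $Dh(x)$ contains $T_xY_{K+1}$. Its dimension is at most that of $\ker Dh(x^*)$ for nearby $x$, so equality holds.

Assume the statement for $M_{k+1}$. This matrix is symmetric, so its range at $x^*$ is $(TY_{k+1})^\perp$. Thus (2.3) and (3.2) are solvable at level $k$ exactly when (3.1) is, and with the same multipliers $\gamma_k$. By Lemma A.2, (3.5) is always solvable.

Now take any solution at level $k$, and suppose $(\mathrm R_k)$ holds, as it does for $k\ge2$. For $x\in W_k$ near $x^*$, (3.3) gives $\ker B_k(x)=T_xW_k$. In particular, $B_k$ has constant rank along $W_k$. By Lemma A.2, on $W_k$ the matrix $P_k(x)$ is $\beta(x)$ times the orthogonal projector onto $T_xW_k$, where $\beta$ is smooth and $\beta(x^*)=1$.

Consequently $P_k\nabla J_k=\beta\operatorname{grad}(J_k|_{W_k})$ on $W_k$, for the induced metric. Differentiating at a critical point gives

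$$
C_k(x)\,d=\beta(x)\operatorname{Hess}(J_k|_{W_k})(x)\,d\qquad(x\in Y_k,\ d\in T_xW_k).\tag{A.2}
$$

Hence $\ker M_k(x)=\ker B_k(x)\cap\ker C_k(x)=T_xY_k$, which completes the induction.

**Step 2: (a) is equivalent to (c).** Call a smooth map $F$ *clean* at a zero if its zero set is locally a manifold whose tangent space there is $\ker DF$.

Equivalently, the components of $F$ generate the same ideal of smooth germs as some family $a$ of functions with independent differentials. Indeed, if $F$ is clean with zero set $\{a=0\}$, Hadamard's lemma gives $F=\Lambda a$ with $\Lambda$ of full column rank, so the ideals agree. Conversely, equal ideals give the same zero set and the same span of differentials.

Let $\pi$ be the projection onto $x$. Consider the following statement about a solution $\xi^*$ of $\bar F_k=0$, $\bar G_k\ge0$ with $\pi(\xi^*)=x^*$.

> $(\mathrm I_k)$ The map $\bar F_k$ is clean at $\xi^*$, and $\pi$ restricts to a submersion from its zero set $\hat Y$ to $Y_k$. Each component of $\bar G_k$ that is active at $\xi^*$ either vanishes on $\hat Y$, or is one of the $g_r$ with $r\in U_k$, or belongs to a family $e$ whose differentials are independent on $T\hat Y\cap\ker D\pi$.

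Statement $(\mathrm I_{K+1})$ is $(\mathrm R_{K+1})$. Let $\xi^*$ be a solution at level $k+1$ satisfying $(\mathrm I_{k+1})$. We prove that it extends to level $k$ exactly when $x^*$ is stationary at level $k$, and that every extension satisfies $(\mathrm I_k)$ if $k\ge2$. The equivalence then follows by induction.

*Existence of an extension.* By cleanness, the range of $(D_\xi\bar F_{k+1})^\top$ is $(T\hat Y)^\perp$. So multipliers $(y,\mu)$ exist exactly when there are $\mu_r\ge0$ and $\mu_e\ge0$ with

$$
d(J_k\circ\pi)=\sum_{r\in U_{k+1}}\mu_r\,d(g_r\circ\pi)+\mu_e^\top de\qquad\text{on }T\hat Y.
$$

Restricting to $\ker D\pi$ forces $\mu_e=0$. Since $\pi$ is a submersion, what remains is (3.1), with $\mu_r=\gamma_{k,r}$ for $r\in U_{k+1}$.

*Structure of an extension.* Let $k\ge2$ and fix any extension. Choose coordinates $(a,p,u,v,e,w)$ near $\xi^*$ such that $\hat Y=\{a=0\}$. On $\hat Y$, let $(p,u,v)$ be pulled back from the adapted chart, and let $e$ be the family in $(\mathrm I_{k+1})$.

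Split $\mu=(\mu_I,\mu_Z,\mu_p,\mu_{v'},\mu_e)$. Here $I$ indexes the inactive components of $\bar G_{k+1}$, and $Z$ indexes those that vanish on $\hat Y$. At the chosen extension, $\mu_p>0$, while $\mu_I$, $\mu_{v'}$, and $\mu_e$ are zero.

Let $\mathcal I$ be the ideal of germs generated by $\bar F_k$. Writing the stationarity rows in the new coordinates multiplies them by an invertible matrix, which does not change $\mathcal I$. The rows $\bar F_{k+1}$ generate the ideal $(a)$. The complementarity rows then put $\mu_I$ and $p$ in $\mathcal I$. Modulo $(a,\mu_I,p)$, we have

$$
\begin{aligned}
&\partial_w\bar L_k=0,\qquad \partial_e\bar L_k=-\mu_e,\qquad \partial_u\bar L_k=\Gamma(u,v)u,\\
&\partial_p\bar L_k=\partial_pJ_k(0,u,v)-\mu_p,\qquad \partial_v\bar L_k=\partial_vJ_k(0,u,v)-(\mu_{v'},0).
\end{aligned}
$$

By (A.1), it follows that

$$
\mathcal I=\big(a,\ p,\ u,\ \mu_I,\ \mu_{v'},\ \mu_e,\ \mu_p-\partial_pJ_k(0,0,v),\ \partial_a\bar L_k\big).\tag{A.3}
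$$

The remaining complementarity rows lie in this ideal: they are multiples of $\mu_{v'}$ or $\mu_e$, or they vanish on $\hat Y$.

The derivative of $\partial_a\bar L_k$ in $y$ is $-(\partial_a\bar F_{k+1})^\top$, which is surjective by cleanness. Split $y=(y',y'')$ so that its $y'$-block is invertible. The generators in (A.3) then have an invertible, block triangular Jacobian with respect to $(a,p,u,\mu_I,\mu_{v'},\mu_e,\mu_p,y')$.

Thus $\bar F_k$ is clean, and $(v,e,w,\mu_Z,y'')$ is a chart of its zero set. In this chart $\pi$ is the projection onto $v$, which is a submersion to $Y_k$. The active components of $\bar G_k$ fall into three groups:

- those indexed by $Z$, together with $p$, $\mu_I$, $\mu_{v'}$, and $\mu_e$, which vanish on the new zero set;
- the constraints $v'=(g_r)_{r\in U_k}$;
- the family $e$ and the active entries of $\mu_Z$, which are chart coordinates other than $v$.

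This is $(\mathrm I_k)$. ∎

### Proof of Proposition 3.3

Each level adds the variables $\gamma_k,\psi_k,\theta_k$ and $n+m_{\mathcal I}+2$ equations, which gives the counts. The matrix $M_k$ involves derivatives of order at most $K-k+2$, and the system uses only $M_{K+1},\dots,M_2$.

Suppose $\deg M_{k+1}\le\delta$ with $\delta\ge2d+1$. Then $\deg B_k\le\delta$ and $\deg(P_k\nabla J_k)\le n\delta+d$. So $M_k$ and all level-$k$ conditions have degree at most $(2n+1)\delta$. Start from $\delta=2d+1$ and iterate. ∎

### Proof of Theorem 3.5

Write $\ell_k=J_k-\gamma_k^\top g$, which is convex. Let $V_k=\ker M_k(x^*)$, with $M_k$ from (3.6). All summands of $M_k$ are positive semidefinite. Hence $V_k$ consists of the $d\in V_{k+1}$ such that, at $x^*$,

$$
\nabla^2J_k\,d=0,\qquad\text{and}\qquad \nabla g_r^\top d=0,\quad\nabla^2g_r\,d=0\quad\text{whenever }\gamma_{k,r}>0 .
$$

Equation (3.2) is solvable for $\psi_k$ exactly when $\nabla\ell_k(x^*)\perp V_{k+1}$.

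**Step 1: one level.** Suppose $x^*\in S_{k+1}$, $\gamma_k$ satisfies (2.3), and $\nabla\ell_k(x^*)\perp S_{k+1}-x^*$. For $x\in S_{k+1}$,

$$
J_k(x)\ge\ell_k(x)\ge\ell_k(x^*)=J_k(x^*).
$$

Thus $x^*\in S_k$. Moreover, $J_k$ and every $g_r$ with $\gamma_{k,r}>0$ are constant on $S_k$.

**Step 2: the Hessian system is sufficient.** We claim that a solution satisfies $x^*\in S_k$ and $S_k-x^*\subseteq V_k$ for all $k$. This is clear for $k=K+1$. Given the claim for $k+1$, Step 1 applies. Differentiating the constant functions along segments in $S_k$, and using semidefiniteness of their Hessians, gives the claim for $k$.

**Step 3: the reduced system is sufficient.** Let $E_k$ be the subspace of directions $d$ such that $\partial_df\equiv0$ for each of the following functions $f$: the components of $h$, the $J_j$ with $j\ge k$, and the $g_r$ with $\gamma_{j,r}>0$ for some $j\ge k$. Backward induction in (2.2), using $\partial_d\nabla=\nabla\partial_d$, gives

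$$
\partial_dL_k\equiv\partial_d\ell_k\quad(d\in E_{k+1}),\qquad \partial_dL_k\equiv0\quad(d\in E_k).\tag{A.4}
$$

Let $x^*$ solve the reduced system of a faithful GOOP. Suppose $x^*\in S_{k+1}$ and $S_{k+1}-x^*\subseteq E_{k+1}$, as is true for $k=K$. By (A.4) and $\nabla L_k(x^*)=0$, Step 1 applies, so $x^*\in S_k$. For $k\ge2$, faithfulness gives $S_k-x^*\subseteq E_k$. This proves (a).

**Step 4: from Hessian to reduced multipliers.** Suppose $x^*$ solves the Hessian system and $V_k\subseteq E_k$ for all $k\ge2$. We construct reduced multipliers with the same $\gamma_k$. Once the levels $j\ge k$ are constructed, define, at $x^*$,

$$
Z_k=\{d:\ Dh\,d=0,\ \ \nabla^2L_j\,d=0,\ \ \gamma_j\odot(Dg\,d)=0\ \text{ for all }j\ge k\}.
$$

By (2.2), the equation $\nabla L_k(x^*)=0$ is solvable exactly when $\nabla\ell_k(x^*)\perp Z_{k+1}$. It therefore suffices to prove $Z_k\subseteq V_k$ inductively.

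The two spaces agree for $k=K+1$. Suppose $Z_{k+1}\subseteq V_{k+1}$, and let $d\in Z_k$. Then $d\in V_{k+1}\subseteq E_{k+1}$, so (A.4) gives $\nabla^2\ell_k\,d=\nabla^2L_k\,d=0$. Also $B_kd=0$. Hence $d\in V_k$.

**Step 5: proof of (b).** By Theorem 3.2 and part (a), it suffices to show that a regular point that is stationary at every level solves the Hessian system, and also the reduced system in the faithful case. Use the multipliers from (3.1). We prove for $k=K+1,\dots,2$ that $x^*\in S_k$ and

$$
S_k=Y_k\cap\{g\ge0\}\ \text{ near }x^*,\qquad TY_k=\operatorname{span}(S_k-x^*)=V_k.\tag{A.5}
$$

The first relation makes $S_k$ locally an orthant, times a subspace, in a chart of $Y_k$. It therefore implies $TY_k\subseteq\operatorname{span}(S_k-x^*)$. This settles $k=K+1$.

Assume (A.5) for $k+1$. Then (3.1) gives (3.2) at level $k$, and Step 2 gives $x^*\in S_k$ and $S_k-x^*\subseteq V_k$. For $k\ge2$, Lemma A.1 gives the first relation in (A.5). It remains to show $V_k\subseteq TY_k$.

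The affine function $x\mapsto\nabla\ell_k(x^*)^\top(x-x^*)$ vanishes on $S_{k+1}$, which contains a full-dimensional orthant of $Y_{k+1}$ at $x^*$. So all derivatives of its restriction to $Y_{k+1}$ vanish at $x^*$. Subtracting it from $\ell_k$ leaves a function with zero gradient at $x^*$ in $\mathbb R^n$. Since $J_k=\ell_k$ on $W_k$, the Hessian of $J_k|_{W_k}$ at $x^*$ is the restriction of the form $\nabla^2\ell_k(x^*)$ to $TW_k$. Every $d\in V_k$ lies in $TW_k$ and in the kernel of this form. Thus $d\in TY_k$ by $(\mathrm R_k)$.

This proves (A.5) and solves the Hessian system at every level. In the faithful case, Step 1 and (A.5) give $V_k\subseteq E_k$ for $k\ge2$, so Step 4 applies.

**Step 6: proof of (c).** The GOOP is faithful, so part (a) gives one inclusion. Let $x^*\in S_1$. We choose multipliers inductively so that, for $k=K+1,\dots,2$,

$$
S_k=(x^*+V_k)\cap\{g\ge0\},\qquad V_k\subseteq E_k .
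$$

This holds for $k=K+1$. If it holds for $k+1$, then $S_{k+1}$ is a polyhedron. The KKT theorem for linear constraints supplies $\gamma_k$ satisfying (2.3) with $\nabla\ell_k(x^*)\perp V_{k+1}$.

Let $k\ge2$ and $d\in V_k$. The kernel assumption makes $\partial_dJ_k$ constant, and its value is $\gamma_k^\top Dg\,d=0$. Hence $V_k\subseteq E_k$ and $(x^*+V_k)\cap\{g\ge0\}\subseteq S_k$. Step 2 gives the reverse inclusion. So $x^*$ solves the Hessian system, and by Step 4 it solves the reduced system. ∎

### Proof of Theorem 3.8

We first rewrite the complete system over the algebra

$$
\mathbb A=\mathbb R[\varepsilon_1,\dots,\varepsilon_{K-1}]/(\varepsilon_1^2,\dots,\varepsilon_{K-1}^2).
$$

Put $\omega_k=\varepsilon_k\cdots\varepsilon_{K-1}$, with $\omega_K=1$, and $\omega=\omega_1$. Write $X(0)$ for the constant term of $X$, so that $X\omega=X(0)\omega$.

**Lemma A.3.** *For an unconstrained GOOP with polynomial objectives, $x$ is a primal solution of the complete system if and only if some $X\in\mathbb A^n$ satisfies $X(0)=x$ and $\sum_{k=1}^K\omega_k\nabla J_k(X)=0$.*

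*Proof.* Define $\Phi_K=J_K$ and $\Phi_k(\xi,y)=J_k(x)+y^\top\nabla_\xi\Phi_{k+1}(\xi)$. In (2.1) we have $\bar F_k=(\nabla_\xi\bar L_k,-\nabla_y\bar L_k)$. By induction, $\bar F_k$ is the full gradient of $\Phi_k$, up to signed permutations of the equations and of the multipliers.

Let $\mathbb A_k$ be the subalgebra generated by $\varepsilon_k,\dots,\varepsilon_{K-1}$, with $\mathbb A_K=\mathbb R$. Identify the domain of $\Phi_k$ with $\mathbb A_k^n$ through $(\xi,y)\mapsto\xi+\varepsilon_ky$. Every polynomial $\Psi$ satisfies $\Psi(\xi+\varepsilon_ky)=\Psi(\xi)+\varepsilon_kD\Psi(\xi)y$. By induction, $\Phi_k(X)$ is therefore the coefficient of $\omega_k$ in $\sum_{j\ge k}\omega_jJ_j(X)$.

The derivative of $\Phi_1$ in a direction $X'$ is thus the coefficient of $\omega$ in $X'^\top\sum_j\omega_j\nabla J_j(X)$. The pairing on $\mathbb A$ that takes the coefficient of $\omega$ in a product is nondegenerate, and the lemma follows. ∎

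**The instance.** Let $K-1=3m$. Take unknowns $X$, $t$, and $a_j,b_j,c_j,\alpha_j,\beta_j,\zeta_j,\kappa_j$ for $1\le j\le m$. Abbreviate $p_j=a_j+b_j$ and $q_j=b_j+c_j$. Consider the following equations over $\mathbb A$:

$$
\textstyle\prod_ja_jb_jc_j=\omega,\qquad a_j^2=b_j^2=c_j^2=0\quad(1\le j\le m),\tag{A.6}
$$

$$
X=p_j\alpha_j+q_j\beta_j\quad(1\le j\le m),\tag{A.7}
$$

$$
\textstyle X\Big(X-\prod_j(p_j+q_j)\Big)=\sum_jp_jq_j\zeta_j,\tag{A.8}
$$

$$
\textstyle\kappa_1=2,\qquad \kappa_{j+1}=\kappa_j^2\ \ (j<m),\qquad X\prod_j(b_jc_j+\kappa_ja_jb_j)=t\prod_ja_jb_jc_j.\tag{A.9}
$$

These equations use $O(m)$ arithmetic operations. Introduce one new unknown for each operation. The system becomes $R_0(w)=\omega$, $R_1(w)=\dots=R_l(w)=0$, where the $R_j$ are real polynomials of degree at most two, and both $l$ and the dimension of $w$ are $O(m)$.

Define a GOOP in the decision variable $x=(w,\lambda)$ by

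$$
J_K=\sum_{j=0}^l\lambda_jR_j(w),\qquad J_{K-1}=\dots=J_2=0,\qquad J_1=-\lambda_0 .
$$

In Lemma A.3, the $\lambda$-components of the gradient equation are exactly the system above. The $w$-components hold when $\lambda=0$. So the $t$-coordinates of primal solutions of the complete system are exactly the values $t(0)$ attained by solutions of (A.6)–(A.9).

We claim that these values are $0,1,\dots,2^{2^m}-1$.

**Normalization.** By (A.6), sending the $3m$ generators of $\mathbb A$ to the elements $a_j,b_j,c_j$ defines an algebra endomorphism that fixes $\omega$. Every nonzero ideal of $\mathbb A$ contains $\omega$, so this map is injective and hence an automorphism. It preserves constant terms. Applying its inverse, we may assume that the $a_j,b_j,c_j$ are the generators themselves.

**Only the claimed values occur.** The algebra $\mathbb A$ is the tensor product of the $m$ algebras generated by the triples $(a_j,b_j,c_j)$. Hence the intersection of the ideals $(p_j,q_j)$ equals their product. By (A.7),

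$$
X=\sum_{\tau\in\{0,1\}^m}X_\tau\pi_\tau,\qquad \pi_\tau=\prod_{\tau_j=0}p_j\prod_{\tau_j=1}q_j,\qquad X_\tau\in\mathbb A .
$$

Within one triple, $p^2=2ab$, $q^2=2bc$, and $pq=ab+ac+bc$. The element $c-b$ annihilates $pq$ and $q^2$, and sends $p^2$ to $2abc$. The element $a-b$ annihilates $pq$ and $p^2$, and sends $q^2$ to $2abc$. Multiplying (A.8) by $\prod_{\tau_j=0}(c_j-b_j)\prod_{\tau_j=1}(a_j-b_j)$ therefore gives

$$
2^m(X_\tau^2-X_\tau)\,\omega=0 .
$$

Thus $X_\tau(0)\in\{0,1\}$ for every $\tau$.

Next, $p(bc+\kappa ab)=abc$ and $q(bc+\kappa ab)=\kappa\,abc$. Since $\kappa_j=2^{2^{j-1}}$, equation (A.9) gives

$$
t(0)=\sum_\tau X_\tau(0)\,2^{\langle\tau\rangle},\qquad \langle\tau\rangle=\sum_j\tau_j2^{j-1}.\tag{A.10}
$$

As $\langle\tau\rangle$ runs through $0,\dots,2^m-1$, this is a binary expansion with $2^m$ digits.

**Every claimed value occurs.** Choose arbitrary digits $X_\tau\in\{0,1\}$. Put $X=\sum_\tau X_\tau\pi_\tau$, and define $t$ by (A.10). Then (A.7) is solvable and (A.9) holds. On the left of (A.8) the diagonal terms cancel, and each product $\pi_\tau\pi_{\tau'}$ with $\tau\ne\tau'$ is divisible by some $p_jq_j$. So (A.8) is solvable too, and the claim is proved.

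**Counting components.** Take a system as in the theorem. Replace each inequality $f\ge0$ by $f=\varsigma^2$, with a new unknown $\varsigma$. This produces a real algebraic set in $\mathbb R^{\nu+s}$ on which the coordinate $t$ takes exactly $2^{2^m}$ values. The set therefore has at least that many connected components.

By Milnor's theorem [15, Theorem 2], a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{N-1}$ components. Hence $(2\Delta)^{\nu+s}\ge2^{2^m}$, which is the asserted bound. ∎
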